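# SELECTION OF THE PARAMETERS IN RICHARDSON'S METHOD WHEN BOTH OPERATORS ARE PERTURBED AT EVERY STEP

Claude

*Autonomous unpublished manuscript*

RICHARDSON'S implicit method for a self-adjoint positive definite equation with condition number $1/\xi$ is studied when both of its operators receive new self-adjoint perturbations at every step, of relative energy $\alpha_1$ and $\alpha_2$. The parameters are fixed in advance and the worst case is considered. The initial error can be damped if and only if $\alpha_1^2\alpha_2^2<\xi(1-\alpha_1^2)(1-\alpha_2^2)$. For $\alpha_1=\alpha_2\le c\xi^{1/4}$ an ordered set of parameters is constructed which retains the Chebyshev order $\xi^{-1/2}$ of the number of iterations, while for $\alpha_1=\alpha_2\ge\xi^{1/4}$ no set converges. If $\alpha_1\alpha_2\le c\sqrt\xi$ and $\alpha=\max(\alpha_1,\alpha_2)\le c$, the best gain over simple iteration is, up to constant factors, $\exp\Theta(\min\{\ln(1/\xi),1/\alpha\})$.

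The behaviour of Richardson's method under inexact computation depends on the order of its Chebyshev parameters [1]. Stable orders for $2^p$ parameters were found in [2, 3], and their partial products were examined further in [5]. Nikolaev and Samarskii [4] extended the ordering to any number of parameters and represented computational errors by perturbations of both operators of the scheme, measured by the relative change of energy. Their stability theorem, stated for $2^p$ parameters, admits perturbations of order $\xi$ and requires the perturbed operators to be the same at every step.

Inexact inner solutions and approximate applications of the operator produce errors that vary from step to step. The transition operators then cease to commute, and the error is no longer a polynomial in one operator. The resulting problem has mostly been studied for one source of error. Golub and Overton [6] analysed three-level methods with inexact inner solutions. In optimization the same perturbation is called a relative gradient error [7]. For methods with memory, applied to smooth strongly convex functions, the accelerated rate was proved for errors of order $\xi^{3/4}$ in [8] and $\xi^{1/2}$ in [9]. Vasin and Gasnikov [10] report $\xi^{1/4}$ as the best available tolerance, and show that linear-span methods lose this rate when $\alpha\ln(1/\xi)\to\infty$. The first-order response of Chebyshev methods to a varying operator is studied in [11, 12].

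Here we treat the two-operator model of [4] with perturbations that vary arbitrarily. The two errors interact. The first can move part of a smooth error to the top of the spectrum, where its residual is $\xi^{-1/2}$ times larger, and the second can move part of that residual back. The quantity $\alpha_1\alpha_2/\sqrt\xi$ therefore governs convergence. We show that, when it is below a small constant, the two-level scheme can keep the Chebyshev order of convergence for individual errors as large as a negative power of $\ln(1/\xi)$. Only linear equations are considered.

Section 1 contains the formulation and the theorems. The region of convergence is found in Section 2. The parameters are constructed in Section 3, and their stability is proved in Section 4. Section 5 gives a lower bound valid for all sets of parameters.

## 1. Formulation of the problem

**1.** Let $A$ and $B$ be bounded self-adjoint positive definite operators in a real Hilbert space $H$, with

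$$\gamma_1B\le A\le\gamma_2B,\qquad 0<\gamma_1<\gamma_2,\qquad \xi=\gamma_1/\gamma_2. \tag{1.1}$$

We write $E$ for the identity and $\|x\|_D=(Dx,x)^{1/2}$. The letters $c$ and $C$ denote positive absolute constants, which may differ from place to place.

The equation $Au=f$ is solved by the perturbed scheme

$$B_k\frac{y_k-y_{k-1}}{\tau_k}+A_ky_{k-1}=f_k,\qquad k=1,\dots,n. \tag{1.2}$$

The operators $A_k,B_k$ are self-adjoint and are restricted only by

$$|((A_k-A)x,x)|\le\alpha_1(Ax,x),\qquad |((B_k-B)x,x)|\le\alpha_2(Bx,x), \tag{1.3}$$

where $0\le\alpha_1,\alpha_2<1$. The parameters $\tau_k$ are non-zero real numbers fixed before the iteration begins.

*Definition.* The *contraction factor* $q$ of $\tau_1,\dots,\tau_n$ is the supremum of $\|y_n\|_A/\|y_0\|_A$ for $f_k=f=0$, taken over all $H$, all $y_0\ne0$ and all operators satisfying (1.1), (1.3). We put

$$N=N(\xi,\alpha_1,\alpha_2)=\inf\frac{n}{\ln(1/q)},$$

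where the infimum is over all finite sequences of parameters with $q<1$. If there are none, $N=\infty$.

Thus $N$ is the least number of iterations per reduction of the error by the factor $e$. Chebyshev's theorem, applied without perturbations, gives

$$N\ge\Big(\ln\frac{1+\sqrt\xi}{1-\sqrt\xi}\Big)^{-1}, \tag{1.4}$$

which is of order $\xi^{-1/2}$ for $\xi\le1/4$. Simple iteration needs a number of order $\xi^{-1}$.

**2.** The first theorem determines when convergence is possible.

### Theorem 1

*We have $N<\infty$ if and only if*

$$\alpha_1^2\alpha_2^2<\xi(1-\alpha_1^2)(1-\alpha_2^2). \tag{1.5}$$

*If (1.5) fails, then every multilevel scheme*

$$y_k=y_0-\sum_{j\le k}h_{kj}B_j^{-1}(A_jy_{j-1}-f)$$

*with real coefficients fixed in advance also has contraction factor at least 1, already for $\dim H=2$.*

The main result concerns the rate. We put $\beta=\alpha_1\alpha_2/\sqrt\xi$.

### Theorem 2

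*There are absolute constants $c,C$ with the following property. Let $\xi\le1/4$, $\beta\le c$, $\alpha>0$ and $\max(\alpha_1,\alpha_2)\le\alpha\le c$. Then the periodic sequence of positive parameters of Section 3 gives*

$$N\le C\xi^{-1}\exp\big(-c\min\{\ln(1/\xi),1/\alpha\}\big). \tag{1.6}$$

*If also $\alpha\le c/\ln(1/\xi)$, then for each $\varepsilon\in(0,1)$ one can prescribe a number of iterations*

$$n\le C\,\xi^{-1/2-C\alpha^{1/40}}\ln(2/\varepsilon) \tag{1.7}$$

*such that, for all perturbations (1.3) and all $f$, $f_k$, $y_0$,*

$$\|y_n-u\|_A\le\varepsilon\|y_0-u\|_A+C\Big(\frac{\alpha_1}{\alpha}+\beta\Big)\|u\|_A+\frac{C}{\sqrt{\gamma_1}}\max_k\|f_k-f\|_{B^{-1}}. \tag{1.8}$$

*In particular, $n\le C\xi^{-1/2}\ln(2/\varepsilon)$ if $\alpha\le c\ln^{-40}(1/\xi)$.*

Here $\alpha$ is the tolerance for which the parameters are designed. It may be taken much larger than $\alpha_1$, which makes the second term of (1.8) small.

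The dependence on $1/\alpha$ in (1.6) cannot be improved.

### Theorem 3

*If $\xi\le1/4$ and $\alpha=\max(\alpha_1,\alpha_2)>0$, then $N\ge\xi^{-1}e^{-C/\alpha}$.*

**3.** Together with (1.4), the theorems have the following consequences for $\xi\le1/4$.

* Let $\alpha_1=\alpha_2=\alpha$. Then $N$ is of order $\xi^{-1/2}$ for $\alpha\le c\xi^{1/4}$, and $N=\infty$ for $\alpha\ge\xi^{1/4}$. A constant factor in the size of the errors separates the Chebyshev rate from the absence of convergence.
* Let $\beta\le c$, $\alpha=\max(\alpha_1,\alpha_2)$ and $\xi\to0$. Then $N=\xi^{-1/2-o(1)}$ if $\alpha\ln(1/\xi)\le c$, whereas $N\ge\xi^{-1+o(1)}$ if $\alpha\ln(1/\xi)\to\infty$.

*Note.* No reordering of the Chebyshev set for $[\gamma_1,\gamma_2]$ could give Theorem 2, because that set diverges even for $A_k=(1+\alpha_1)A$, $B_k=B$, when $\alpha_1>\xi$. Our construction adds parameters. Its constants are large and have not been optimized. We do not decide whether the exact order $\xi^{-1/2}$ persists for $\alpha$ between $\ln^{-40}(1/\xi)$ and $\ln^{-1}(1/\xi)$. Theorem 3 does not cover parameters selected during the iteration.

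**4.** We now normalize the scheme. The substitution $y\mapsto B^{1/2}y$ and division of the equation by $2\gamma_2$ reduce the problem to the case where $B=E$ and the spectrum of $A$ lies in

$$J=[\xi/2,\,1/2].$$

Conditions (1.3) then say exactly that

$$A_k=A^{1/2}(E+F_k')A^{1/2},\qquad B_k^{-1}=\frac{E+F_k''}{1-\alpha_2^2},$$

where $F_k',F_k''$ are self-adjoint, $\|F_k'\|\le\alpha_1$ and $\|F_k''\|\le\alpha_2$. We absorb the scalar factor in $\tau_k$. The parameters of (1.2) are thus those used below, multiplied by $(1-\alpha_2^2)/(2\gamma_2)$.

For $z_k=A^{1/2}(y_k-u)$ we obtain

$$z_k=z_{k-1}-\tau_kA^{1/2}(r_k+e_k),\qquad r_k=A^{1/2}(z_{k-1}+a_k), \tag{1.9}$$

where $a_k=F_k'A^{1/2}y_{k-1}$ and $e_k=F_k''r_k-(E+F_k'')(f_k-f)$. With $\delta=\max_k\|f_k-f\|$,

$$\|a_k\|\le\alpha_1(\|z_{k-1}\|+\|u\|_A),\qquad \|e_k\|\le\alpha_2\|r_k\|+2\delta. \tag{1.10}$$

If $\|x'\|\le\alpha\|x\|$, then a suitable multiple of a reflection is self-adjoint, has norm at most $\alpha$ and takes $x$ to $x'$. Hence, when $f_k=f$, all vectors with $\|a_k\|\le\alpha_1\|y_{k-1}\|_A$ and $\|e_k\|\le\alpha_2\|r_k\|$ do occur.

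We use the spectral theorem in the following form. Consider an inequality between quadratic forms in finitely many real variables, with coefficients continuous in $\lambda$. If it holds for all $\lambda\in J$, it remains true when $\lambda$ is replaced by $A$ and the variables by elements of $H$.

## 2. The region of convergence

**1.** We prove Theorem 1. Suppose that (1.5) holds, and choose $\omega>0$ with

$$\omega\alpha_2^2<2,\qquad \omega\xi(1-\alpha_1^2)(1-\alpha_2^2)>2\alpha_1^2.$$

For $\lambda\in J$ put $h=1-\omega\alpha_2^2\lambda>0$ and $v=\omega\lambda/(\omega\lambda+h)$. For real $z,a,e$, with $p=z+a$, consider the form

$$\begin{aligned}\Psi&=-2vz(p+e/\sqrt\lambda)+(\alpha_1^2z^2-a^2)+\omega(\alpha_2^2\lambda p^2-e^2)\\&=-(1-\alpha_1^2)z^2+2(1-v)zp-hp^2-2vze/\sqrt\lambda-\omega e^2.\end{aligned}$$

Its maximum over $p$ and $e$ is $z^2$ multiplied by

$$-(1-\alpha_1^2)+\frac{(1-v)^2}{h}+\frac{v^2}{\omega\lambda}=-(1-\alpha_1^2)+\frac1{1+\omega\lambda(1-\alpha_2^2)}<0.$$

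So $\Psi$ is negative definite, and by compactness $\Psi\le-2\varepsilon_0(z^2+a^2+e^2)$ on $J$ for some $\varepsilon_0>0$.

Let $V(\lambda)=v/\lambda$ and $z'=z-\tau\lambda(p+e/\sqrt\lambda)$. Then $V(z'^2-z^2)$ equals $\tau$ times the first term of $\Psi$, up to $O(\tau^2)(z^2+a^2+e^2)$. For a small constant $\tau>0$ the homogeneous scheme (1.9) therefore satisfies

$$\begin{aligned}\|z_k\|_{V(A)}^2\le{}&\|z_{k-1}\|_{V(A)}^2-\tau\varepsilon_0\|z_{k-1}\|^2\\&-\tau(\alpha_1^2\|z_{k-1}\|^2-\|a_k\|^2)-\tau\omega(\alpha_2^2\|r_k\|^2-\|e_k\|^2).\end{aligned}$$

The last two brackets are non-negative, and $V$ lies between positive constants on $J$. Hence $\|z_k\|$ tends to zero geometrically, uniformly in the operators, and $N<\infty$.

**2.** Suppose that (1.5) fails. Take $H=\mathbb R^2$, $A=\operatorname{diag}(\xi/2,1/2)$, $f=0$, $z_0=(1,0)$ and

$$a_\pm=\big(-\alpha_1^2,\ \pm\alpha_1\sqrt{1-\alpha_1^2}\big),\qquad\|a_\pm\|=\alpha_1.$$

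The vectors $r_\pm=A^{1/2}(z_0+a_\pm)$ are one and the same multiple of $(\sqrt{\xi(1-\alpha_1^2)},\pm\alpha_1)$. The failure of (1.5) means precisely that their first component is at most $\alpha_2\|r_\pm\|$. An admissible $e$ can thus cancel this component, after which $r_++e=-(r_-+e)$. We obtain two admissible pairs of operators with

$$(B_+^{-1}A_++B_-^{-1}A_-)y_0=0.$$

At each step choose one of the two pairs independently, with equal probabilities. In any multilevel scheme $y_{j-1}$ is independent of the $j$-th choice. By induction the mean of every $y_k$ is $y_0$. Some choice therefore gives $\|y_n\|_A\ge\|y_0\|_A$. Theorem 1 is proved.

*Note.* The term $\beta\|u\|_A$ in (1.8) is also unavoidable. Take the same $A$ and the two problems with $A^{1/2}u=(\pm\beta,1)$. At a point with $A^{1/2}y=(Y_1,Y_2)$, choose $a$ along the second axis so that

$$|Y_2+a_2-1|=|Y_2-1|+\alpha_1|Y_2|\ge\alpha_1.$$

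Then $\|r\|\ge\alpha_1/\sqrt2$, and the admissible vectors $e=(\pm\beta\sqrt{\xi/2},0)$ make $r+e$ the same for both problems. Any deterministic algorithm that learns $f$ only through the vectors $B_k^{-1}(A_ky-f)$ thus has relative error at least $\beta/\sqrt{1+\beta^2}$ for one of them.

## 3. Construction of a sequence of parameters

**1.** We start from the binary ordering of [2–4] and surround each large parameter with two *guards*, which are shorter sequences of the same kind. They act like the smoothing steps of a multigrid cycle or the nested damping steps of [14]. Their relative length will be greatest at the scales corresponding to the two ends of the spectrum, where the two perturbations interact.

Let $d_0$ be a large and $c_1$ a small absolute constant. They will be fixed in this order in Section 4. Put

$$L=\lceil\log_4(2/\xi)\rceil,\qquad\Lambda_*=c_1/\alpha=4^{20d_*},\qquad m=\min\{L,\lfloor\Lambda_*/400\rfloor\}.$$

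The constant $c$ of Theorem 2 is taken so small that $d_*\ge d_0$. For $0\le x\le L$ define

$$d(x)=\min\Big\{d_0+\frac x{100},\ d_0+\frac{L-x}{100},\ d_*\Big\},\qquad\Lambda(x)=4^{20d(x)}.$$

Then

$$\Lambda(x)\le4^{|x-x'|/5}\Lambda(x'),\qquad\sum_{i<m}\frac1{\Lambda(i)}\le9\cdot4^{-20d_0}+\frac m{\Lambda_*}\le\frac1{200}. \tag{3.1}$$

A finite sequence of parameters will be called a *word*. For $0\le\ell<m$ and $\pi/2\le\varphi<\pi$ we define recursively a word $X(\ell,\varphi)$, called a *block of level* $\ell$. Write $Z_i=X(i,\pi/2)$ and

$$D_j=Z_0^{10}Z_1^{10}\cdots Z_{j-1}^{10},\qquad D_j^-=Z_{j-1}^{10}\cdots Z_1^{10}Z_0^{10},$$

where a power denotes repetition. Then

$$X(\ell,\varphi)=D_g^-\ (\tau)\ D_g\ Y_0Y_1\cdots Y_{\ell-1}, \tag{3.2}$$

where

$$g=\max\{0,\lceil\ell-d(\ell)\rceil\},\quad\varphi_i=2^{i-\ell}\varphi,\quad\tau=\sin^{-2}(\varphi_0/2),\quad Y_i=X(i,\pi-\varphi_i).$$

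We call $\tau$ the *leading parameter*. Without the guards $D_g^-$, $D_g$, the block $Z_\ell$ would be the Chebyshev set of $[0,1]$ in the order of [4].

**The sequence of Theorem 2 is the periodic repetition of $D_m$.**

Let $n_\ell$ be the length of a block of level $\ell$, and let $s_\ell=1+\sum_{i<\ell}n_i$. By (3.2), $n_\ell=s_\ell+20(s_g-1)$. Hence $s_{\ell+1}\ge2s_\ell$, which gives $s_g-1\le2^{1-d(\ell)}s_\ell$. It follows that $s_{\ell+1}\le2s_\ell(1+20\cdot2^{-d(\ell)})$. The length of the period is therefore

$$|D_m|\le10s_m\le C\,2^m\exp\big(20m\Lambda_*^{-1/40}\big). \tag{3.3}$$

**2.** Fix $\lambda=\sin^2\theta\in J$ with $0<\theta\le\pi/4$. The *product* of a word $X$ is $P_X=\prod(1-\tau_k\lambda)$. Put

$$\langle t\rangle=\max(1,t\lambda),\qquad Q_{i,\psi}=1-\frac{\sin^2(2^i\theta)}{\sin^2(\psi/2)},\qquad t(i,\psi)=\frac{4^i}{\sin^2(\psi/2)},\qquad t_i=2\cdot4^i.$$

The double-angle formula gives

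$$Q_{i,\psi}Q_{i,\pi-\psi}=Q_{i+1,2\psi},\qquad t(i,\psi)+t(i,\pi-\psi)=t(i+1,2\psi). \tag{3.4}$$

For the block (3.2) we write $t=t(\ell,\varphi)$. Since $1-\tau\lambda=Q_{0,\varphi_0}$ and $\tau=t(0,\varphi_0)$,

$$t=\tau+\sum_{i<\ell}t(i,\pi-\varphi_i),\qquad 0.4\cdot4^\ell\le\tau\le t,\qquad4^\ell\le t\le t_\ell.$$

The next lemma extends to guarded blocks estimates of the kind found in [2, 4, 5].

### Lemma 1

*We have $|P_{D_j}|\le\langle t_j\rangle^{-5}$. For the block $X$ in (3.2),*

$$|P_X|\le|Q_{\ell,\varphi}|\,\langle t_g\rangle^{-10}\le\langle t_g\rangle^{-10}.$$

*The product of an initial or final segment of $X$ is at most $\langle t\rangle$ in modulus. That of any segment is at most $\langle t\rangle^2$.*

*Proof.* We use induction on the level. Since $Q_{i,\pi/2}=\cos(2^{i+1}\theta)$ and $\sin^22\theta\ge2\lambda$,

$$\prod_{i<j}Q_{i,\pi/2}^2=\frac{\sin^2(2^{j+1}\theta)}{4^j\sin^22\theta}\le\langle t_j\rangle^{-1}.$$

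This proves the estimate for $D_j$. The estimate for $P_X$ follows from (3.4) and $|Q_{\ell,\varphi}|\le1$.

An initial segment of $D_g$ that ends in a copy of $Z_i$ satisfies

$$|P|\le\langle t_i\rangle^{-5}\langle t_i\rangle=\langle t_i\rangle^{-4}\le1. \tag{3.5}$$

So does a final segment of $D_g^-$ that begins in a copy of $Z_i$.

Consider a segment of $X$ containing the leading parameter. By (3.5), its parts in the guards have products of modulus at most 1. If it ends before $Y_0$, its product is thus at most $\langle\tau\rangle$ in modulus. If it ends in $Y_i$, the bound is $|Q_{i,\varphi_i}|\langle t'\rangle$, where $t'=t(i,\pi-\varphi_i)$. With $t''=t(i,\varphi_i)$ we have

$$|Q_{i,\varphi_i}|\le\langle t''\rangle,\qquad|Q_{i,\varphi_i}|\le\max\{1,\cot^2(\varphi_i/2)\}=\max\{1,t''/t'\}.$$

We use the first inequality if $t'\lambda\le1$ and the second otherwise. In both cases the bound is at most $\langle t\rangle$.

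A segment without the leading parameter either lies in one smaller block, or consists of a final segment of such a block, some whole blocks, and an initial segment of another. Whole blocks have $|P|\le1$. If the segment is initial or final in $X$, at most one incomplete block occurs. The induction hypothesis completes the proof. ∎

**3.** To each parameter we attach a *weight* $w_k>0$ and a *dual weight* $w_k^*=\tau_k^2/w_k$. They are needed only in the proof. In (3.2) the leading parameter has weight $\tau$, and the blocks $Y_i$ keep their own weights. The weights of each copy of $Z_i$ are multiplied by

$$\kappa_i=\max\{1,\,4^{\ell-i}/\Lambda(i)\}$$

in $D_g^-$, and divided by $\kappa_i$ in $D_g$.

By (3.1), $1\le\kappa_i/\kappa_{i+1}\le6$. If $g>0$, then $\kappa_{g-1}=1$, because $\ell-g+1\le d(\ell)+1\le20d(g-1)$.

### Lemma 2

*The sum of the weights of the two guards in (3.2) is at most $4^\ell/2$. The sum of all the weights of the block is at most $t+4^\ell\le2t$. The same holds for the dual weights.*

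*Proof.* By induction and (3.1), either sum over the guards is at most

$$80\sum_{i<g}\kappa_i4^i\le80\cdot4^\ell\Big(\frac43\,4^{-d_0}+\frac1{200}\Big)\le\frac{4^\ell}2.$$

The rest of the block contributes at most $t+\sum_{i<\ell}4^i\le t+4^\ell/3$. ∎

## 4. Stability of the method

**1.** We first study, for fixed $\lambda\in J$, the scalar recurrence

$$z_k=(1-\tau_k\lambda)z_{k-1}-\tau_k\lambda b_k. \tag{4.1}$$

Put

$$s=\log_4(1/\lambda),\quad d=d(s),\quad K=4^d,\quad\Lambda=\Lambda(s)=K^{20},\quad\Gamma=C_1\Lambda^2.$$

In subsections 1–3 the constants $C$ and $C_1$ do not depend on $d_0$. Since $K\ge4^{d_0}$, a constant is absorbed by any fixed positive power of $K$ when $d_0$ is large.

We say that a weighted word of length $n$ *carries $\mu$ to $\nu$* if every solution of (4.1) satisfies

$$\nu z_n^2+\lambda\sum w_kz_{k-1}^2\le\mu z_0^2+\Gamma\lambda\sum w_kb_k^2. \tag{4.2}$$

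This is a dissipation inequality in the sense of [15]. It remains true when $\mu$ is increased or $\nu$ decreased, and such inequalities can be added along consecutive words. Multiplying the weights by a constant multiplies $\mu$ and $\nu$ by that constant.

Let $P_{jk}=\prod_{j<i<k}(1-\tau_i\lambda)$, let $P=P_{0,n+1}$, and define

$$\Omega=\lambda\sum_kw_kP_{0k}^2,\qquad\Omega^*=\lambda\sum_jw_j^*P_{j,n+1}^2,\qquad G^2=\lambda^2\sum_{j<k}w_j^*w_kP_{jk}^2.$$

With $|b|^2=\lambda\sum w_kb_k^2$, Cauchy's inequality gives

$$|z_n|\le|P||z_0|+\sqrt{\Omega^*}\,|b|,\qquad\Big(\lambda\sum w_kz_{k-1}^2\Big)^{1/2}\le\sqrt\Omega\,|z_0|+G|b|. \tag{4.3}$$

Thus (4.2) holds whenever

$$2\nu P^2+2\Omega\le\mu,\qquad2\nu\Omega^*+2G^2\le\Gamma. \tag{4.4}$$

Set $\mu_0=K^{10}$, $\nu_0=K^{28}$ and $i_0=\lceil s+2d\rceil$, so that $K^2\le4^{i_0}\lambda<4K^2$. A *low word* is a succession of blocks of levels below $i_0$, with their own weights and with at most ten blocks of each level.

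By Lemma 1, a low word has $|P|\le1$. The products of its initial and final segments are at most $2K^2$ in modulus, and those of all its segments are at most $4K^4$. Lemma 2 then gives $\Omega,\Omega^*,G\le CK^6$. By (4.4),

$$\text{a low word carries }\nu_0/4\text{ to }\mu_0. \tag{4.5}$$

**2.** The following lemma is the central step. Its constants do not deteriorate with the depth of the recursion.

### Lemma 3

*Every block of level $\ell\ge i_0$ carries $\mu_0$ to $\nu_0$.*

*Proof.* We use induction on $\ell$. Since $d(\ell)\le d+(\ell-s)/100$,

$$g-s\ge0.99(\ell-s)-d\ge0.98d. \tag{4.6}$$

Suppose first that $g\le i_0$. Then (4.6) gives $\ell-s\le3.1d$. By Lemmas 1 and 2,

$$|P|\le K^{-9.8},\qquad\Omega,\Omega^*,G\le2\langle t\rangle^3\le CK^{9.3}.$$

So (4.4) holds with $\mu=\mu_0$ and $\nu=\nu_0$.

Now let $g>i_0$, so that also $\ell>i_0$. Put $\kappa=\kappa_{i_0}$, $U=D_{i_0}^-$ and $D=D_{i_0}$. Divide the block into five parts, all with the weights that they have in it:

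$$[Z_{g-1}^{10}\cdots Z_{i_0}^{10}]\ \ [U(\tau)D]\ \ [Z_{i_0}^{10}\cdots Z_{g-1}^{10}]\ \ [Y_0\cdots Y_{i_0-1}]\ \ [Y_{i_0}\cdots Y_{\ell-1}].$$

Within the first and third parts the multipliers of neighbouring blocks differ by a factor at most $6\le\nu_0/\mu_0$, and $\kappa_{g-1}=1$. By induction the first part carries $\mu_0$ to $\kappa\nu_0$, the third carries $\mu_0/\kappa$ to $\nu_0$, and the fifth carries $\mu_0$ to $\nu_0$. The fourth carries $\nu_0$ to $\mu_0$ by (4.5). It remains to show that $U(\tau)D$ carries $\kappa\nu_0$ to $\mu_0/\kappa$.

Put $x=\tau\lambda$. By (3.1),

$$1\le x\le8K^2\kappa\Lambda(i_0)\le\kappa K^{23},\qquad\frac1{\kappa_i}\le\frac{\Lambda(i)\,t_i\lambda}{x}. \tag{4.7}$$

Since $t_i\lambda=2\cdot4^{i-s}$, formulas (3.1), (3.5), (4.7) and Lemma 2 give

$$\Omega(D),\ \Omega^*(U)\le\frac{20}x\sum_{i<i_0}\Lambda(i)(t_i\lambda)^2\langle t_i\rangle^{-8}\le\frac{C\Lambda}x. \tag{4.8}$$

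The same sum without the factor $\langle t_i\rangle^{-8}$ gives the first of the following estimates, and Lemma 2 gives the second:

$$\lambda\sum_Dw_k,\ \lambda\sum_Uw_k^*\le\frac{C\Lambda K^{4.4}}x,\qquad\lambda\sum_Dw_k^*,\ \lambda\sum_Uw_k\le Cx.$$

The bounds for products in low words apply to $U$ and $D$. Hence

$$\Omega(U),\ \Omega^*(D)\le CK^4x,\qquad G(U)^2,\ G(D)^2\le C\Lambda K^{12.4}\le C\Lambda^2.$$

Also $|P_U|=|P_D|\le K^{-10}$ and $|1-\tau\lambda|\le x$. For the word $U(\tau)D$ we conclude that $|P|\le xK^{-20}$ and

$$\Omega\le\Omega(U)+x+x^2K^{-20}\Omega(D)\le CK^4x.$$

In the same way $\Omega^*\le CK^4x$. Sorting the pairs $j<k$ by their positions and using (4.8), we get

$$G^2\le G(U)^2+G(D)^2+x\Omega^*(U)+x\Omega(D)+x^2\Omega^*(U)\Omega(D)\le C\Lambda^2.$$

Finally, by (4.7),

$$\frac{2\mu_0}\kappa P^2+2\Omega\le\kappa(2K^{16}+CK^{27})\le\kappa\nu_0,$$

$$\frac{2\mu_0}\kappa\Omega^*+2G^2\le CK^{37}+C\Lambda^2\le\Gamma$$

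for a suitable $C_1$. This is (4.4). ∎

**3.** Put $\rho=4^m\xi/48$. Then $\rho<1/6$, because $4^L<8/\xi$.

### Lemma 4

*For every $\lambda\in J$ the period $D_m$, with the blocks' own weights, carries $(1-\rho)\nu_0$ to $\nu_0$.*

*Proof.* If $m>i_0$, this follows from (4.5) and Lemma 3.

Let $m\le i_0$. Put $x=4^m\lambda<4K^2$ and $\eta=\min(1,x)/3\ge2\rho$. If $x\ge1$, Lemma 1 gives $|P|\le2^{-5}$. If $x<1$, then $\sqrt x\le2^m\theta<\pi/2$, and so $|P|\le\cos(2^m\theta)\le1-x/3$. In both cases $|P|\le1-\eta$.

Lemmas 1 and 2 give $\Omega,\Omega^*,G\le Cx\max(1,x)^2\le C\eta K^6$. By (4.3) and convexity,

$$z_n^2\le(1-\eta)z_0^2+\eta^{-1}\Omega^*|b|^2.$$

The left side of (4.2), with $\nu=\nu_0$, is therefore at most

$$\big((1-\eta)\nu_0+C\eta K^6\big)z_0^2+CK^{34}|b|^2\le(1-\eta/2)\nu_0z_0^2+\Gamma|b|^2.\qquad∎$$

We now fix $d_0$. Take $M$ periods, numbered $j=0,\dots,M-1$, and multiply the weights of the $j$-th by $(1-\rho)^{-j}$. Adding the inequalities of Lemma 4, and using $\nu_0\le\Lambda^2$, we obtain

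$$\sum w_kz_{k-1}^2\le\Lambda^2\lambda^{-1}z_0^2+C_1\Lambda^2\sum w_kb_k^2. \tag{4.9}$$

The weights do not depend on $\lambda$. The three terms in the definition of $d(x)$ give, for all $\lambda\in J$,

$$\Lambda\sqrt\lambda\le C,\qquad\Lambda/\sqrt\lambda\le C\xi^{-1/2},\qquad\Lambda\le\Lambda_*. \tag{4.10}$$

**4.** We prove Theorem 2. Scheme (1.9) is (4.1) with $A$ in place of $\lambda$ and $b_k=a_k+A^{-1/2}e_k$. Write

$$W=\sum w_k,\qquad[z]^2=\sum w_k\|z_{k-1}\|^2,\qquad[a]^2=\sum w_k\|a_k\|^2,$$

and define $[e]$ and $[r]$ like $[a]$. Apply (4.9), and (4.9) multiplied by $\lambda$, separately to the contributions of $z_0$, $a$ and $e$. By (4.10),

$$[z]\le C_2\big(\xi^{-1/2}\|z_0\|+\Lambda_*[a]+\xi^{-1/2}[e]\big),$$

$$[r]\le C_2\big(\Lambda_*\|z_0\|+[a]+\Lambda_*[e]\big),$$

where $C_2$ does not depend on $c_1$. We fix $c_1=1/(4C_2)$, so that $C_2\Lambda_*\alpha=1/4$.

By (1.10), $[e]\le\alpha_2[r]+2\delta\sqrt W$. The estimate for $[r]$ then gives

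$$[e]\le\|z_0\|+2C_2\alpha_2[a]+3\delta\sqrt W.$$

Substituting this and $[a]\le\alpha_1([z]+\sqrt W\|u\|_A)$ in the estimate for $[z]$, we find

$$[z]\le C\xi^{-1/2}(\|z_0\|+\delta\sqrt W)+\chi\big([z]+\sqrt W\|u\|_A\big),\qquad\chi=\frac{\alpha_1}{4\alpha}+2C_2^2\beta.$$

For $\beta\le c$ we have $\chi\le1/2$. Hence

$$[z]\le C\xi^{-1/2}(\|z_0\|+\delta\sqrt W)+2\chi\sqrt W\|u\|_A. \tag{4.11}$$

For the homogeneous problem, keep in $[z]$ only the first term of the last period. This shows that the contraction factor of $M-1$ periods is at most $(1-\rho)^{M/2}$ times a number independent of $M$. Letting $M\to\infty$ and using (3.3) with $d_*\ge d_0$, we obtain

$$N\le2|D_m|/\rho\le C\xi^{-1}e^{-m/2}.$$

Since $m\ge c\min\{\ln(1/\xi),1/\alpha\}$, this proves (1.6).

If $\alpha\le c/\ln(1/\xi)$, then $m=L$ and $\rho\ge1/24$. By Lemma 2, $W\le C\xi^{-1}(1-\rho)^{-M}$. In the last period the leading parameter of the last block $Z_{L-1}$ has weight at least $c\xi^{-1}(1-\rho)^{-M}$. We stop the iteration just before this parameter, and regard the remaining steps as unperturbed. Keeping only the corresponding term of $[z]$ in (4.11), we get

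$$\|z_n\|\le C(1-\rho)^{M/2}\|z_0\|+C\xi^{-1/2}\delta+C\chi\|u\|_A.$$

Choose $M=\lceil C\ln(2/\varepsilon)\rceil$ and return to the original variables. This gives (1.8). Estimate (1.7) follows from $n\le M|D_L|$ and (3.3). Theorem 2 is proved.

## 5. A lower bound on the number of iterations

**1.** We prove Theorem 3. We first show that every convergent sequence of parameters has weights like those of Section 4. We then show that such weights cannot exist if the average parameter is too large.

Put $\gamma=1/\alpha>1$ and retain only the larger of the two perturbations. If $\alpha=\alpha_1$, take $e_k=0$, $x_k=z_k$ and $\zeta(\lambda)=1$. Otherwise take $a_k=0$, $x_k=A^{1/2}z_k$ and $\zeta(\lambda)=1/\lambda$. In both cases the homogeneous scheme becomes

$$x_k=(E-\tau_kA)x_{k-1}-\tau_kAb_k,\qquad\|b_k\|\le\alpha\|x_{k-1}\|, \tag{5.1}$$

and $\|z_k\|^2=(\zeta(A)x_k,x_k)$.

Let $\tau_1,\dots,\tau_n$ have contraction factor strictly less than a number $q<1$. We use a separation argument of the kind familiar from performance estimation [16]. Consider the scalar recurrence in (5.1), with $\lambda\in J$ and with $(x_0,b_1,\dots,b_n)$ an arbitrary unit vector. The points

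$$\Big(\zeta(\lambda)(x_n^2-q^2x_0^2),\ \alpha^2x_0^2-b_1^2,\ \dots,\ \alpha^2x_{n-1}^2-b_n^2\Big)$$

form a compact set in $\mathbb R^{n+1}$.

The convex hull of this set does not meet the closed non-negative orthant. Indeed, a convex combination is realized by a diagonal operator $A$, with each coordinate of the vectors multiplied by the square root of its coefficient. If the combination lay in the orthant, the $b_k$ would be admissible and $\|z_n\|\ge q\|z_0\|$. This forces $x_0=0$ and then all $b_k=0$, contrary to the normalization.

Some linear functional with non-negative coefficients is therefore negative on the set. By compactness its coefficients may be taken positive, and we normalize them to $1,w_1,\dots,w_n$. Thus

$$\zeta x_n^2+\alpha^2\sum w_kx_{k-1}^2\le q^2\zeta x_0^2+\sum w_kb_k^2.$$

Extend the sequences to all integers by $\tau_{k+n}=\tau_k$ and $w_{k+n}=q^{-2}w_k$. Put $w_k^*=\tau_k^2/w_k$, so that $w_{k+n}^*=q^2w_k^*$. Adding the inequalities for successive periods gives

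$$\sum w_kx_{k-1}^2\le\gamma^2\sum w_kb_k^2 \tag{5.2}$$

for every $\lambda\in J$ and every finitely supported $b$, where $x$ vanishes before the support of $b$.

**2.** Represent the steps by consecutive intervals of the real line, of lengths $|\tau_k|$. Their endpoints will be called *nodes*. For a node $p$ let

* $W(p,\sigma)$ be the sum of $w_k$ over the steps with left endpoint in $[p,p+\sigma]$;
* $W^*(p,\sigma)$ be the sum of $w_k^*$ over the steps with right endpoint in $[p-\sigma,p]$.

Let $1\le\sigma\le1/\xi$ and $\lambda=1/(2\sigma)$. Steps of total length at most $\sigma$ have product at least $1/2$. In (5.2) take $b$ supported on the steps counted in $W^*(p,\sigma)$, with $\sum w_kb_k^2=1$. We can choose $b$ so that $x^2\ge\lambda^2W^*(p,\sigma)/4$ at the node $p$. Keeping on the left only the steps counted in $W(p,\sigma)$, we obtain

$$W^*(p,\sigma)\,W(p,\sigma)\le64\gamma^2\sigma^2. \tag{5.3}$$

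This resembles Muckenhoupt's condition for Hardy's inequality [17].

Now let $[p,p']$ be a single step of length $h\ge4\sigma$. It multiplies $|x|$ by at least $h/(4\sigma)$, so the same argument gives

$$W^*(p,\sigma)\,W(p',\sigma)\le1024\gamma^2\sigma^4/h^2. \tag{5.4}$$

Spread $w_k$ and $w_k^*$ uniformly over the $k$-th step. This defines measures $w$ and $w^*$ whose densities have product 1. Put

$$\Phi(I)=\sqrt{w(I)\,w^*(I)}.$$

By Cauchy's inequality, $\Phi(I)\ge|I|$, and $\Phi$ is superadditive on disjoint sets. We show that $\Phi(I)$ is much larger than $|I|$ where the nodes are sparse.

### Lemma 5

*For $R=1,2,4,\dots$ there are numbers $S(R)\ge1$, with*

$$\ln S(R)\le C\gamma+C\ln^2(2R),$$

*having the following property. Let $p<p'$ be nodes with $t=p'-p\le1/\xi$. If the interval*

$$I=\Big(p-\frac t{8R^2},\ p'+\frac t{8R^2}\Big)$$

*contains at most $t/S(R)$ nodes, then $\Phi(I)\ge Rt$.*

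*Proof.* Take $S(1)=1$ and suppose the assertion true for $R$. Put $M=2R^2$ and $Q=16M^3$.

*One pair of zones.* Let $[p_-,p_+]$ be a step of length $h\le1/\xi$. Let $s\ge1$ and $Qs\le h/4$. Suppose that each of the zones

$$I_-=(p_--Qs,\ p_--s),\qquad I_+=(p_++s,\ p_++Qs)$$

contains at most $s/S(R)$ nodes. We claim that

$$\sqrt{w(I_-)\,w^*(I_+)}\ge\frac{R^{3/2}h}{2048\gamma}. \tag{5.5}$$

For $2s\le\sigma\le Qs$ put

$$F_+(\sigma)=\frac{\sqrt{W(p_+,\sigma)\,w^*(I_+)}}\sigma,\qquad F_-(\sigma)=\frac{\sqrt{W^*(p_-,\sigma)\,w(I_-)}}\sigma.$$

By (5.4), it suffices to find $\sigma$ with $F_+(\sigma)F_-(\sigma)\ge R^{3/2}/64$.

On each side we measure distances from the nearer end of the step. Each function $F=F_\pm$ has the following properties.

(a) The function $\sigma F(\sigma)$ is non-decreasing. Also $F(\sigma)\ge1/2$, by the inequality $\Phi(I)\ge|I|$ on the distances $(\sigma/2,\sigma)$.

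(b) If $k>1$, $k\sigma\le Qs$ and there is no node at the distances $(\sigma,k\sigma)$, then $F(\sigma)\ge k-1$. Indeed, the single step covering these distances is counted in full in $W(p_+,\sigma)$, or in $W^*(p_-,\sigma)$.

(c) If there are nodes at distances $x\in[4Ms,Qs/2]$ and $x'\in(x/(2M),x/2)$, then $F(2x)\ge R/4$. Indeed, the interval which the lemma associates with these two nodes lies at distances between $x/(4M)$ and $2x$, and hence in the zone. Since $x-x'\ge x/2\ge s$, the induction hypothesis applies and gives $\Phi\ge Rx/2$.

Suppose that on some side an interval $(\sigma,M\sigma)$, with $2s\le\sigma\le Qs/M$, is free of nodes. Then (a) and (b) give $F_+F_-\ge(M-1)/2\ge R^2/2$ at this $\sigma$.

Otherwise (c) applies to every node at a distance in $[4Ms,Qs/2]$. Choose a node on the right at a distance $x\in(4Ms,4M^2s)$, so that $F_+(2x)\ge R/4$. There are two cases.

* The left side has no node at the distances $(2x,4\sqrt R\,x)$. Then (b) gives $F_-(2x)\ge\sqrt R$, and we take $\sigma=2x$.
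* It has such a node, at distance $y$. Then $y\le Qs/2$, so $F_-(2y)\ge R/4$. By (a), $F_+(2y)\ge Rx/(4y)\ge\sqrt R/16$, and we take $\sigma=2y$.

This proves (5.5).

*One step.* Put

$$\eta=\frac1{32R^2},\qquad j_0=\lceil24\cdot2048\,\gamma R^{-1/2}\rceil,\qquad S(2R)=\frac{12\,Q^{j_0}S(R)}\eta.$$

The *neighbourhood* of the step $[p_-,p_+]$ is the interval $\Delta=(p_--\eta h,\ p_++\eta h)$. Call the step *sparse* if $\Delta$ contains at most $12h/S(2R)$ nodes.

For a sparse step, (5.5) applies with each $s=\eta hQ^{-j}$, $j=1,\dots,j_0$. Indeed, $\Delta$ has at most $s/S(R)$ nodes, and $s\ge1$ because $\Delta$ does contain nodes. These zones are disjoint and lie in $\Delta$. By Cauchy's inequality,

$$\Phi(\Delta)\ge\frac{j_0R^{3/2}h}{2048\gamma}\ge24Rh.$$

*The whole interval.* Let $p$, $p'$ and $I$ satisfy the hypotheses for $2R$. The neighbourhoods of the steps in $[p,p']$ cover this segment and lie in $I$. Each has length at most twice that of its step. By the finite Vitali covering lemma we can select steps with disjoint neighbourhoods and with total length at least $t/6$.

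Since $I$ has at most $t/S(2R)$ nodes, the selected steps that are not sparse have total length at most $t/12$. Superadditivity now gives

$$\Phi(I)\ge24R\cdot t/12=2Rt.$$

Finally,

$$\ln S(2R)-\ln S(R)\le C(\gamma R^{-1/2}+1)\ln(2R).$$

Summation over the powers of two gives the stated bound for $S(R)$. ∎

**3.** Put $\Theta=\lceil9\gamma\rceil$ and $t_0=1/(3\Theta^2\xi)$. If $t_0<1$, Theorem 3 follows from (1.4) by increasing $C$. We therefore assume $t_0\ge1$. Let $R$ be the least power of two with $R\ge6\Theta^3$, and put $S=S(R)$. Then $S\le e^{C\gamma}$.

For a node $p$ write $\mu(p)=W^*(p,t_0)$. By (5.3),

$$W(p,\sigma)\le64\gamma^2\sigma^2/\mu(p),\qquad t_0\le\sigma\le1/\xi. \tag{5.6}$$

If an open interval $I$ has length at most $kt_0$, with $k$ an integer, then some node $p'$ to the right of its left end satisfies

$$\mu(p')\ge w^*(I)/(k+1). \tag{5.7}$$

To see this, group the steps that meet $I$ by their right endpoints. They form at most $k$ groups, each with its endpoints in an interval of length $t_0$, and one further step.

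Call $p$ *crowded* if $[p,p+1/\xi]$ contains more than $t_0/S$ nodes. We claim that for every node $p$ there is a node $p'\ge p+t_0/2$ such that

$$\mu(p')\ge\begin{cases}\mu(p)/(512\gamma^2)&\text{if $p$ is crowded},\\ \mu(p)&\text{otherwise}.\end{cases} \tag{5.8}$$

For the first case take $I=(p+t_0,\ p+2t_0)$. Then $w^*(I)\ge t_0^2/W(p,2t_0)$, and we apply (5.6) and (5.7).

Let $p$ be not crowded. Suppose that $(p+\sigma,\ p+\Theta\sigma)$ has no node, for $\sigma=t_0$ or for $\sigma=2\Theta t_0$. The step covering this interval has dual weight at least

$$(\Theta-1)^2\sigma^2/W(p,\sigma)\ge\mu(p),$$

and we take its right endpoint for $p'$.

Otherwise both intervals contain nodes. The distance between two such nodes lies between $\Theta t_0$ and $2\Theta^2t_0$. Lemma 5 gives an interval $I\subset(p+t_0/2,\ p+1/\xi)$ with $\Phi(I)\ge R\Theta t_0$. By (5.6) and (5.7), some $p'\ge p+t_0/2$ satisfies

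$$\mu(p')\ge\frac{R^2\mu(p)}{576\gamma^2\Theta^2(3\Theta^2+1)}\ge\mu(p).$$

This proves (5.8).

Iterate (5.8) to obtain nodes $p_0<p_1<\cdots$. Let $k_i$ be the number of steps between $p_0$ and $p_i$, so that $k_i\to\infty$. Each node belongs to at most $7\Theta^2$ of the intervals $[p_j,\ p_j+1/\xi]$. Hence at most $7\Theta^2S(k_i+O(1))/t_0$ of the nodes $p_0,\dots,p_{i-1}$ are crowded, where $O(1)$ is independent of $i$. Therefore

$$\ln\mu(p_i)\ge-\frac{7\Theta^2S\ln(512\gamma^2)}{t_0}\,k_i-O(1).$$

On the other hand, $w_{k+n}^*=q^2w_k^*$ gives

$$\ln\mu(p_i)\le-\frac{2k_i}n\ln\frac1q+O(1).$$

Letting $i\to\infty$, we obtain

$$\frac2n\ln\frac1q\le21\,\Theta^4S\ln(512\gamma^2)\,\xi\le e^{C/\alpha}\xi.$$

Since $q$ may be arbitrarily close to the contraction factor, Theorem 3 is proved.

*Note.* With $\alpha_i=\sin\theta_i$, condition (1.5) reads $\tan\theta_1\tan\theta_2<\sqrt\xi$. In the limiting case $\xi=1$ it becomes $\theta_1+\theta_2<\pi/2$, which is Gustafson's condition [13] for the positivity of a product of two positive operators.
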